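# Minimax Dynamic Regret with Intermediate Observations and Unknown Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to track a changing best action when actions affect the loss only through an observed intermediate variable, or mediator. Existing guarantees that benefit from such a variable need either a known mediator distribution or a stationary loss. We remove both requirements. With $K$ actions, $S$ mediator values, $T$ rounds, feedback delay $D$ and a comparator that switches $\Gamma$ times, we show that the minimax regret is

$$\min\Big\{T,\ \sqrt{\big[K+(\Gamma+1)(\min\{S,K\}+D)\big]T}\Big\}$$

up to a factor $O(\sqrt{\log (KT)})$, for all parameter values. The cost of not knowing the mediator distribution is therefore paid once, and it does not grow with $S$. Our algorithm computes no importance weights. The same technique gives regret $\widetilde O(H^2\sqrt{XKT})$ in adversarial Markov decision processes with $X$ states, $H$ stages, unknown transitions and bandit feedback.

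*Keywords:* Adversarial Bandits; Mediator Feedback; Dynamic Regret; Delayed Feedback; Unknown Transitions.

## 1 Introduction

We consider bandit problems in which the best action changes over time. Performance is measured by dynamic regret, the excess loss over the best sequence of actions with at most $\Gamma$ switches. With $K$ unrelated actions and no delay, the optimal rate is $\sqrt{(\Gamma+1)KT}$ up to logarithms (Auer et al., 2002). In effect, every action must be explored again after every switch.

Actions often share structure. Suppose a service chooses among many routing configurations, each of which sends a request to one of a few servers with unknown probabilities. The server is recorded. The cost of using it depends on outside traffic, changes unpredictably and is reported late. One would like to learn the configurations once and then track only the servers.

Earlier work on such mediators falls into three groups. The first assumes that the mediator distribution of every action is known, and shares observations between actions by importance sampling (Lattimore et al., 2016; Metelli et al., 2021; Eldowa et al., 2024). See also arXiv:2612.48989 for recent bounds in terms of the capacity of the action-to-mediator channel.

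The second group lets the mediator distribution be unknown, and even change, but keeps the mean loss of each mediator value fixed (Vernade et al., 2020).

The third group gives negative results against a fixed comparator. Esposito et al. (2023) show that with adversarial losses and an unknown mediator distribution, the rate is $\sqrt{(K+D)T}$ up to logarithms, just as without mediators. Liu et al. (2024) show that some prior knowledge of this distribution is needed to improve on the worst-case rate.

These results leave open the dynamic regret when the mediator distribution is fixed but unknown and the losses are arbitrary. Two approaches suggest themselves. Ignoring the mediator costs $\sqrt{(\Gamma+1)KT}$. Building confidence sets for its distribution, as Jin et al. (2020) do for transition kernels, introduces a term of order $\sqrt{SKT}$.

We determine the minimax rate and show that both costs are avoidable. For example, when $\Gamma=S=\sqrt K$ and $D=0$, both approaches give $K^{3/4}\sqrt T$, whereas the true rate is $\sqrt{KT}$. The regret can be sublinear even when the horizon is much smaller than the number $KS$ of unknown probabilities. We also show that this gain is impossible if the losses may react to past observations.

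Our method has two components. The first reuses the last observed loss of each mediator value until that value appears again. Neu and Valko (2014) introduced this estimator for problems with exogenous, i.i.d. availability. In our problem the learner itself moves the observation probabilities, and we show that a suitable decay compensates for this. The second component transfers these values to the actions through empirical frequencies. We prove that the transfer is accurate enough even when no individual mediator distribution has been learned.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the guarantees, and Section 5 treats problems with several stages. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data Generating Process

There are $K\ge2$ actions and $S\ge2$ mediator values. In round $t=1,\dots,T$, the learner selects an action $A_t$, observes a mediator $M_t$ and incurs the loss $\ell_t(M_t)\in[0,1]$. This loss is revealed at the end of round $t+D$.

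**Assumption 1.** Given $A_t$ and the past, $M_t$ has distribution $p(\cdot|A_t)$, where $p$ is fixed and unknown.

**Assumption 2.** The functions $\ell_1,\dots,\ell_T$ are arbitrary, but are fixed before the first round.

By conditioning, Assumption 2 also covers noisy losses and losses driven by an unobserved exogenous process with arbitrary memory.

### 2.2 Problem Formulation

Let $\mu_t(a)=\sum_m p(m|a)\ell_t(m)$. For $0\le\Gamma<T$, the dynamic regret is

$$R_T=\mathbb E\sum_{t=1}^T\mu_t(A_t)-\min_{a_1,\dots,a_T}\sum_{t=1}^T\mu_t(a_t),$$

where the minimum is over sequences with at most $\Gamma$ switches. The learner knows $K,S,T,D$ and $\Gamma$. Our goal is to find the smallest achievable worst-case value of $R_T$.

Throughout, $O(\cdot)$ hides absolute constants, $\widetilde O(\cdot)$ also hides logarithms, and

$$L=\log(6KT^2),\qquad \Lambda=K+(\Gamma+1)(\min\{S,K\}+D).$$

## 3 Tracking through an Unknown Mediator Distribution

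We first explain why importance sampling is hard to use here. We then describe its replacement and assemble the algorithm.

### 3.1 The Challenge with Unknown Transitions

If $A_t$ is drawn from $w_t$, the mediator has distribution

$$q_t(m)=\sum_a w_t(a)p(m|a).$$

For known $p$, weighting the observed loss by $p(M_t|a)/q_t(M_t)$ gives an unbiased estimate of $\mu_t(a)$. Ratios of mediator probabilities are used in this way for off-policy evaluation by Shi et al. (2022) and for bandits by Eldowa et al. (2024).

For unknown $p$, one could plug in an estimate. Its error would then be tested against a function involving $1/q_t$, which depends on the same data. A bound that holds for all test functions costs $\sqrt{S/n}$ for an action played $n$ times, and these costs sum to $\sqrt{SKT}$. In our approach the mediator ratio appears only in the analysis.

### 3.2 Carried-Forward Estimator

Fix $\gamma>0$ and let $\lambda=e^{-2\gamma}$. Starting from $Z_1=0$, set

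$$Z_{t+1}(m)=\begin{cases}\lambda\,\ell_t(m)&\text{if }M_t=m,\\ \lambda\,Z_t(m)&\text{otherwise.}\end{cases}\tag{1}$$

An observation of $m$ stays in this table for about $1/q_t(m)$ rounds, so the waiting time supplies the inverse probability. The same principle underlies geometric resampling (Neu and Bartók, 2016). The decay acts like implicit exploration (Kocák et al., 2014). It keeps the cumulative estimate optimistic as long as $\log q_t(m)$ moves by at most $\gamma$ per round.

We can enforce this condition on every sample path, because $Z_t$ is bounded by one. Schneider and Zimmert (2023) also exploit slowly changing policies, with a different estimator, to handle an unknown context distribution.

### 3.3 Our Proposal

Divide time into blocks of $B$ rounds, the last of which may be shorter. Let $N_t(a)$ count the plays of $a$ before the block containing $t$. Let $N_t(a,m)$ count those plays that produced $m$. Define

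$$\widehat p_t(m|a)=\frac{N_t(a,m)}{N_t(a)+L},\qquad b_t(a)=\sqrt{\frac{L}{N_t(a)+L}},$$

$$g_t(a)=\frac12\Big\{1+\sum_m\widehat p_t(m|a)Z_t(m)-b_t(a)\Big\}\in[0,1].\tag{2}$$

We pass $g_t$ to Fixed Share (Herbster and Warmuth, 1998). With $v_1$ uniform and $\alpha=1/(4T)$, let

$$v_{t+1}(a)=(1-\alpha)\frac{v_t(a)e^{-\eta g_t(a)}}{\sum_{a'}v_t(a')e^{-\eta g_t(a')}}+\frac{\alpha}{K},\qquad w_t=v_{\max\{1,t-D\}}.\tag{3}$$

The distribution $w_t$ uses only feedback that has arrived before round $t$.

**Algorithm 1.**

1. If $S>K$, record the action itself as the mediator and replace $S$ by $K$.
2. Set $B=\big\lceil\sqrt{(S+D)T/\{(\Gamma+1)L\}}\big\rceil$, $\gamma=1/B$ and $\eta=\gamma/3$.
3. In round $t$, compute $w_t$ from (1)–(3) and draw $A_t\sim w_t$.

## 4 Statistical Guarantees

**Theorem 1 (Regret).** *Under Assumptions 1 and 2, Algorithm 1 satisfies $R_T=O(\sqrt{\Lambda TL})$.*

**Theorem 2 (Optimality).** *For all $K,S\ge2$, $D\ge0$ and $0\le\Gamma<T$, and every algorithm, some instance satisfying Assumptions 1 and 2 has $R_T\ge\min\{T,\sqrt{\Lambda T}\}/128$.*

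Three remarks are in order. First, Theorem 1 has no burn-in term and requires no lower bound on the entries of $p$. Second, the two terms involving $\Gamma$ are unavoidable even when $p$ is known, as the proof of Theorem 2 shows. Not knowing $p$ thus adds only $\widetilde O(\sqrt{KT})$ to the worst-case regret. Third, the upper bound still holds if the mediator is delayed along with the loss, while the lower bound allows it to be seen at once.

We next consider the two usual stochastic models of non-stationarity. Let the loss functions be random, independent of the learner's randomization and of the mediator draws, with means $\theta_t$. Put $\bar\mu_t(a)=\sum_mp(m|a)\theta_t(m)$ and

$$\bar R_T=\mathbb E\sum_t\{\bar\mu_t(A_t)-\min_a\bar\mu_t(a)\}.$$

**Corollary 1.** *(i) If $\theta_t$ changes at most $\Gamma$ times, then $\bar R_T=O(\min\{T,\sqrt{\Lambda TL}\})$. For $D\le\min\{S,K\}$, this is optimal up to a factor $O(\sqrt L)$.*

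*(ii) If $\sum_{t<T}\|\theta_{t+1}-\theta_t\|_\infty\le\Delta$ for a known $\Delta\le T$, then a suitable choice of $\Gamma$ gives*

$$\bar R_T=O\Big(\sqrt{(K+D)TL}+\{(\min\{S,K\}+D)\Delta L\}^{1/3}T^{2/3}\Big).$$

Without mediators or delay, the corresponding drift term is $(K\Delta)^{1/3}T^{2/3}$ (Besbes et al., 2014).

Finally, Assumption 2 cannot be dropped.

**Theorem 3 (Reactive losses).** *Let $K$ be a multiple of $8$, let $S\ge256\log(2K)$ be even, and suppose $\Gamma+1\le\min\{S,K\}/8$, $T=(\Gamma+1)K/8$ and $D=0$. For every algorithm there are a distribution $p$, a randomized rule choosing $\ell_t$ from the past observations, and a fixed sequence $(a_t)$ with at most $\Gamma$ switches such that*

$$\mathbb E\sum_t\{\mu_t(A_t)-\mu_t(a_t)\}\ge T/4.$$

For $S$ and $\Gamma$ of order $\sqrt K$, Theorem 1 gives regret $\widetilde O(T^{5/6})$ at these same parameter values.

## 5 Extension to Multiple Stages

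Consider an episodic Markov decision process with $X$ states in total, arranged in $H$ layers. It has a fixed initial state $x_1$, $K$ actions and an unknown kernel $P$ from each layer to the next. The losses $\ell_t(x,a)\in[0,1]$ of the $T$ episodes are fixed in advance. Only the losses along the trajectory are revealed, after a delay of $D$ episodes. Regret is measured against the best sequence of Markov policies with at most $\Gamma$ switches.

We keep a table $Z_t(x,a)$, initially zero. As in Even-Dar et al. (2009), each state runs its own experts algorithm. Here this is (3) with $g_t=Z_t(x,\cdot)/H$, and its output $w_t$ is the policy $\pi_t(\cdot|x)$.

Let $V_t(x)=\sum_a\pi_t(a|x)Z_t(x,a)$, with $V_t=0$ after the last layer. With $\gamma=3\eta H$ and $\lambda=e^{-2\gamma}$, set

$$Z_{t+1}(x,a)=\begin{cases}\lambda\{\ell_t(x,a)+V_t(x')\}&\text{if episode $t$ moves from $(x,a)$ to $x'$,}\\ \lambda Z_t(x,a)&\text{if episode $t$ does not visit $(x,a)$.}\end{cases}$$

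This is the Expected Sarsa update (van Seijen et al., 2009) with step size one and a decay.

**Theorem 4 (Multiple stages).** *With $\eta=\frac14\sqrt{(\Gamma+1)L/\{(XK+D)T\}}$, the expected regret of this procedure is*

$$O\Big(H^2\sqrt{(\Gamma+1)(XK+D)TL}\Big).$$

For $\Gamma=D=0$, the best earlier bound we know of is $\widetilde O(HX\sqrt{KT})$, and the known lower bound is $\Omega(H\sqrt{XKT})$; see Jin et al. (2020). Tiapkin et al. (2025) removed the extra factor $\sqrt X$ under full information. Theorem 4 removes it under bandit feedback, at the cost of a factor $H$.

## 6 Discussion

Several questions remain. First, Theorems 1 and 2 differ by a factor of order $\sqrt L$. Second, Algorithm 1 is tuned with knowledge of $\Gamma$. Third, our lower bound for the delay term uses frequently changing losses, so Corollary 1(i) may be improvable for long delays. Finally, we do not know whether the factor $H^2$ in Theorem 4 can be reduced, or whether mediators can separate $K$ from $\Gamma$ when there are several stages.

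## Appendix A. Technical Definitions and Proofs

Let $\mathcal F_t$ be generated by the first $t$ rounds or episodes, including feedback not yet delivered. A sequence $(c_t)$ is *predictable* if $c_t$ is $\mathcal F_{t-1}$-measurable. A nonnegative sequence is *$\gamma$-stable* if $e^{-\gamma}c_t\le c_{t+1}\le e^\gamma c_t$ always holds. Fixed nonnegative linear combinations of $\gamma$-stable sequences are $\gamma$-stable.

### A.1 Two Lemmas

The first lemma is the usual analysis of Fixed Share. The delay is handled through stability, as in Cesa-Bianchi et al. (2019).

**Lemma 1.** *Suppose $\alpha\le\eta\le1/4$ and $g_t\in[0,1]^K$ in (3). Then each sequence $(w_t(a))_t$ is $3\eta$-stable. For every interval $I\subseteq\{1,\dots,T\}$ and action $a$,*

$$\sum_{t\in I}\{\langle w_t,g_t\rangle-g_t(a)\}\le L/\eta+\eta(3D+1)|I|.$$

*Proof.* The update gives

$$(1-2\eta)v_t(a)+\alpha/K\le v_{t+1}(a)\le e^\eta v_t(a)+\alpha/K.$$

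By induction, the left inequality yields $v_t(a)\ge\alpha/(2\eta K)$. Hence $v_{t+1}(a)/v_t(a)$ lies in $[1-2\eta,\,e^\eta+2\eta]\subseteq[e^{-3\eta},e^{3\eta}]$. This proves stability.

By Hoeffding's lemma,

$$\log\frac{v_{t+1}(a)}{v_t(a)}\ge\log(1-\alpha)+\eta\{\langle v_t,g_t\rangle-g_t(a)\}-\eta^2/8.$$

Sum over $I$, using $\alpha/K\le v_t(a)\le1$ and $(1-\alpha)^T\ge3/4$. The regret of $(v_t)$ on $I$ is at most $\log(16KT/3)/\eta+\eta|I|/8$, and $\log(16KT/3)\le L$. Finally, $v_t\ge e^{-3\eta D}w_t$ gives $\langle w_t-v_t,g_t\rangle\le3\eta D$. ∎

The second lemma controls the carried-forward estimator.

**Lemma 2.** *Let $O_t\in\{0,1\}$ and $Y_t\in[0,1]$ be $\mathcal F_t$-measurable. Suppose $\mathbb E(O_t|\mathcal F_{t-1})=q_t$ and $\mathbb E(O_tY_t|\mathcal F_{t-1})=q_ty_t$, where $(q_t)$ is $\gamma$-stable and $y_t\in[0,1]$ is predictable. With $\lambda=e^{-2\gamma}$, define*

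$$Z_1=0,\qquad Z_t^+=O_tY_t+(1-O_t)Z_t,\qquad Z_{t+1}=\lambda Z_t^+.$$

*Let $(c_t)$ be nonnegative, bounded and predictable. Then:*

*(a)* $\ \mathbb E\sum_{t=1}^Tq_t(y_t-Z_t)\le1+2\gamma T$.

*(b)* $\ \mathbb E\sum_{t=1}^Tc_t(Z_t-y_t)\le(1+1/\gamma)\,\mathbb E\sum_{t=2}^T(c_t-c_{t-1})_+$.

*(c) If $(c_t)$ is $\gamma$-stable on a fixed interval $I=\{\tau,\dots,\tau'\}$ with $|I|\le1/\gamma$, then*

$$\mathbb E\sum_{t\in I}c_t(y_t-Z_t)\le45\,\mathbb E\frac{c_\tau}{q_\tau+\gamma}.$$

*Proof.* We have $\mathbb E(Z_t^+-Z_t|\mathcal F_{t-1})=q_t(y_t-Z_t)$. Part (a) follows because

$$\sum_t(Z_t^+-Z_t)=Z_{T+1}+(1-\lambda)\sum_tZ_t^+\le1+2\gamma T.$$

Now introduce the ratio $r_t=c_t/(q_t+\gamma)$. Since $c_t=r_tq_t+\gamma r_t$,

$$\mathbb E\,c_t(y_t-Z_t)=\mathbb E\,r_t\{Z_t^+-(1+\gamma)Z_t+\gamma y_t\}.\tag{4}$$

For (b), sum (4), change signs and drop nonpositive terms. This gives

$$\mathbb E\sum_tc_t(Z_t-y_t)\le\mathbb E\sum_{t=2}^TZ_{t-1}^+\{(1+\gamma)\lambda r_t-r_{t-1}\}.$$

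Stability of $(q_t)$ implies

$$r_{t-1}\ge\frac{e^{-\gamma}c_{t-1}}{q_t+\gamma}\ge\frac{(1+\gamma)\lambda c_{t-1}}{q_t+\gamma}.$$

The expression in braces is therefore at most $(1+1/\gamma)(c_t-c_{t-1})_+$. Since $Z_{t-1}^+\in[0,1]$, part (b) follows.

For (c), note that $(r_t)$ is $2\gamma$-stable on $I$. Thus $r_t-\lambda r_{t+1}\le4\gamma r_t$ for $\tau\le t<\tau'$, and $r_t\le e^2r_\tau$ on $I$. By (4), the quantity to be bounded is at most the expectation of

$$r_{\tau'}+\sum_{t=\tau}^{\tau'-1}Z_t^+(r_t-\lambda r_{t+1})+\gamma\sum_{t\in I}r_t\ \le\ r_{\tau'}+5\gamma\sum_{t\in I}r_t\ \le\ 6e^2r_\tau.$$

Since $6e^2<45$, the proof is complete. ∎

### A.2 Proof of Theorem 1

We may assume $S\le K$. Otherwise, draw independent $M_{t,a}\sim p(\cdot|a)$ in advance and condition on them. The losses $\ell_t(M_{t,a})$ define an instance whose mediator is the action. Applying the bound to that instance and averaging gives the claim.

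We may also assume $(\Gamma+1)(S+D)L<T$, since $R_T\le T$. Then $2\le B\le T$, so Lemma 1 applies. In particular, $w_t(a)$ and $q_t(m)$ are $\gamma$-stable. Lemma 2 therefore applies to each $m$, with $O_t=\mathbb 1\{M_t=m\}$ and $Y_t=y_t=\ell_t(m)$.

The proof has four parts. Part 1 defines an event of high probability. Part 2 decomposes the regret and bounds the terms involving the comparator. Part 3 bounds the bonuses. Part 4 bounds the amount by which the learner underestimates its own loss.

**Part 1.** Let $\xi_{a,i}\sim p(\cdot|a)$ be independent, and let the $i$th play of $a$ produce $\xi_{a,i}$. For a block $I$, let $n_I(a)$ count the plays of $a$ in $I$, and put $W_I(a)=\sum_{t\in I}w_t(a)$. Let $\mathcal E$ be the event that the following three statements hold.

(E1) For all $a$ and all $n,t\le T$,

$$\Big|\sum_{i\le n}\ell_t(\xi_{a,i})-n\mu_t(a)\Big|\le\sqrt{nL}.$$

(E2) For all $a$ and all blocks $I$,

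$$W_I(a)/2-L\le n_I(a)\le2W_I(a)+L.$$

(E3) For every set $J$ of actions, all integers $0\le n_a\le T$ and every set $U$ of mediator values,

$$\sum_{a\in J}\sum_{i\le n_a}\mathbb 1\{\xi_{a,i}\in U\}\le2\sum_{a\in J}n_a\,p(U|a)+|J|L+S.$$

Statement (E3) is a discrepancy bound of the kind used for sparse random graphs (Feige and Ofek, 2005). It charges $S$ only once for the whole set $J$.

By Assumption 2 and Hoeffding's inequality, (E1) fails with probability at most $2KT^2e^{-2L}\le2KTe^{-L}$.

A Bernoulli variable $\zeta$ with mean $w$ satisfies $\mathbb Ee^\zeta\le e^{2w}$ and $\mathbb Ee^{-\zeta}\le e^{-w/2}$. Applying these bounds conditionally shows that $e^{n_I(a)-2W_I(a)}$ and $e^{W_I(a)/2-n_I(a)}$ have mean at most one. By Markov's inequality, (E2) fails with probability at most $2KTe^{-L}$.

For (E3), it suffices to consider nonempty $J$ with all $n_a\ge1$. By the same exponential bound, each such inequality fails with probability at most $e^{-|J|L-S}$. The total failure probability is at most

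$$\sum_{j\ge1}(KT)^j2^Se^{-jL-S}\le2KTe^{-L}.$$

Hence $\mathbb P(\mathcal E^c)\le6KTe^{-L}=1/T$.

**Part 2.** Fix a comparator $(a_t)$ with at most $\Gamma$ switches. Write

$$c_t^*(m)=\widehat p_t(m|a_t),\qquad \widehat q_t(m)=\sum_aw_t(a)\widehat p_t(m|a).$$

On (E1), $\langle\widehat p_t(\cdot|a),\ell_t\rangle$ is within $b_t(a)$ of $\{1-b_t(a)^2\}\mu_t(a)$. Since $b_t(a)\le1$,

$$\langle\widehat p_t(\cdot|a),\ell_t\rangle-b_t(a)\le\mu_t(a)\le\langle\widehat p_t(\cdot|a),\ell_t\rangle+2b_t(a).$$

Outside $\mathcal E$, each of these inequalities fails by at most one. Substituting (2), the regret against $(a_t)$ is at most

$$G_1+G_2+G_3+3\beta+2,\tag{5}$$

where

$$G_1=2\,\mathbb E\sum_t\{\langle w_t,g_t\rangle-g_t(a_t)\},\qquad G_2=\mathbb E\sum_t\langle c_t^*,Z_t-\ell_t\rangle,$$

$$G_3=\mathbb E\sum_t\langle\widehat q_t,\ell_t-Z_t\rangle,\qquad\beta=\mathbb E\sum_t\langle w_t,b_t\rangle.$$

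Apply Lemma 1 on each interval where $a_t$ is constant. This gives

$$G_1\le6(\Gamma+1)BL+(2D+1)T/B.$$

For $G_2$, observe that including the $n$th sample of $a$ increases one coordinate of $\widehat p(\cdot|a)$ by at most $1/(n+L)$ and increases no other coordinate. At a switch, the total increase of $c_t^*$ is at most one. Therefore

$$\sum_{t\ge2}\sum_m\{c_t^*(m)-c_{t-1}^*(m)\}_+\le\Gamma+(\Gamma+1)\log(1+T)\le(\Gamma+1)L.$$

The sequence $(c_t^*)$ is predictable, so Lemma 2(b) gives $G_2\le2(\Gamma+1)BL$.

**Part 3.** Work on $\mathcal E$. Consider a block $I$ starting at $\tau>1$, and let $I'$ be the preceding block. Stability gives $W_{I'}(a)\ge Bw_\tau(a)/e$. By (E2),

$$N_\tau(a)+L\ge\frac{Bw_\tau(a)}{2e}.\tag{6}$$

Stability also gives $W_I(a)\le eBw_\tau(a)\le2e^2\{N_\tau(a)+L\}$. Using (E2) again,

$$N_\tau(a)+n_I(a)+L\le(4e^2+2)\{N_\tau(a)+L\}\le36\{N_\tau(a)+L\}.$$

Consequently, if the $n$th play of an action occurs after the first block, its bonus is at most $6\sqrt{L/n}$. Summing over plays and applying the Cauchy–Schwarz inequality gives $\sum_tb_t(A_t)\le B+12\sqrt{KTL}$ on $\mathcal E$. This sum never exceeds $T$, and its expectation is $\beta$. Hence

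$$\beta\le B+12\sqrt{KTL}+1.$$

**Part 4.** Within a block, $\widehat p_t$ is constant, so $\widehat q_t(m)$ is $\gamma$-stable. It is zero in the first block. Lemma 2(c) yields

$$G_3\le45\,\mathbb E\sum_\tau\rho_\tau,\qquad\rho_\tau=\sum_m\frac{\widehat q_\tau(m)}{q_\tau(m)+\gamma},$$

where $\tau$ ranges over the starting times of the other blocks. There are at most $T/B$ of these.

Fix such a $\tau$ and work on $\mathcal E$. Put

$$f(m)=\frac{\gamma}{q_\tau(m)+\gamma}\in(0,1],\qquad u_a=\frac{w_\tau(a)}{N_\tau(a)+L}.$$

By (6), $u_a\le6\gamma$ for every $a$. Writing $u$ and $f$ as integrals over their level sets,

$$\gamma\rho_\tau=\sum_{a,m}u_aN_\tau(a,m)f(m)=\int_0^{6\gamma}\!\!\int_0^1\sum_{a:\,u_a>x}\ \sum_{m:\,f(m)>y}N_\tau(a,m)\,dy\,dx.$$

Statement (E3) holds simultaneously for all sets and sample sizes, so it applies to this data-dependent integrand. It gives

$$\gamma\rho_\tau\le2\sum_au_aN_\tau(a)\langle p(\cdot|a),f\rangle+L\sum_au_a+6\gamma S.$$

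Since $u_aN_\tau(a)\le w_\tau(a)$, the first term is at most $2\langle q_\tau,f\rangle\le2\gamma S$. Since $Lu_a=w_\tau(a)b_\tau(a)^2$, the second is at most $\langle w_\tau,b_\tau\rangle$. Thus

$$\rho_\tau\le8S+B\langle w_\tau,b_\tau\rangle.$$

For a full block $I$, stability bounds the last term by $e\sum_{t\in I}\langle w_t,b_t\rangle$. For a shorter final block, that term is at most $B$. Outside $\mathcal E$, we use $\rho_\tau\le B$, which gives $\sum_\tau\rho_\tau\le T$. Altogether,

$$G_3\le45\,(8ST/B+e\beta+B+1).$$

Inserting the four bounds into (5) gives

$$R_T=O\Big((\Gamma+1)BL+(S+D)T/B+\sqrt{KTL}\Big).$$

The choice of $B$ proves the theorem. ∎

### A.3 Proof of Theorem 2

We give one construction for each term of $\Lambda$. The first two use the following argument of Auer et al. (2002).

Consider $n$ rounds with $k\ge2$ Bernoulli arms. A uniformly chosen arm has mean loss $1/2-\epsilon$, where $\epsilon=\min\{1,\sqrt{k/n}\}/8$. The others have mean $1/2$. Let $n_i$ count the plays of arm $i$. Write $\mathbb E_i$ when arm $i$ is the good one, and $\mathbb E_0$ when all means equal $1/2$.

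The Kullback–Leibler divergence of the latter experiment from the former is at most $4\epsilon^2\mathbb E_0n_i$. Pinsker's and Jensen's inequalities give

$$\frac1k\sum_i\mathbb E_in_i\le\frac nk+n\epsilon\sqrt{2n/k}\le\frac{3n}4.$$

The expected regret against the good arm is therefore at least

$$\epsilon n/4=\min\{n,\sqrt{kn}\}/32.\tag{7}$$

**Part 1.** Use two mediator values, with constant losses $0$ and $1$. An unknown $p$ then represents any $K$-armed Bernoulli bandit. By (7), the worst-case regret is at least $\min\{T,\sqrt{KT}\}/32$.

**Part 2.** Let $k=\min\{S,K\}$, and let action $a$ always produce the mediator $\min\{a,k\}$. Form $\Gamma+1$ segments of length $n=\lfloor T/(\Gamma+1)\rfloor\ge T/\{2(\Gamma+1)\}$. In each, use an independent copy of the Bernoulli construction for the losses of the $k$ mediator values. Continue the last copy through any remaining rounds.

The comparator that follows the good arms switches at most $\Gamma$ times. By (7), the expected regret against it is at least $\min\{T,\sqrt{(\Gamma+1)kT}\}/64$.

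**Part 3.** Use the same segments, and let action $a$ produce the mediator $\min\{a,2\}$. Put $d=\min\{D+1,n\}$, and place $j=\lfloor n/d\rfloor\ge n/(2d)$ stretches of length $d$ in each segment. On each stretch the loss vector is constantly $(0,1)$ or constantly $(1,0)$, according to an independent fair coin. All other losses are zero.

No loss from a stretch arrives before all of its actions have been chosen. The learner's expected loss in a segment is thus $dj/2$. The best action in that segment has loss $dj/2-d|\Sigma|/2$, where $\Sigma$ is a sum of $j$ independent signs.

Since $\mathbb E\Sigma^2=j$ and $\mathbb E\Sigma^4\le3j^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{j/3}$. The expected regret is at least

$$(\Gamma+1)\sqrt{dn/24}\ge\min\{T,\sqrt{(\Gamma+1)DT}\}/10.$$

In each part, averaging yields a fixed instance with the stated regret. One of $K$, $(\Gamma+1)k$ and $(\Gamma+1)D$ is at least $\Lambda/3$, and $64\sqrt3<128$. ∎

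### A.4 Proof of Corollary 1

Condition on the losses, apply Theorem 1 against a fixed comparator, and average.

For (i), take a sequence of minimizers of $\bar\mu_t$ that changes only when $\theta_t$ does. The lower bound follows from Parts 1 and 2 of Section A.3, where the mean losses change at most $\Gamma$ times.

For (ii), split time into $\Gamma+1$ intervals of length at most $2T/(\Gamma+1)$. In each, compare with the action that is best in its first round. In any round, that action is suboptimal by at most twice the variation of $\theta_t$ within the interval. Hence

$$\bar R_T=O\Big(\sqrt{\Lambda TL}+\Delta T/(\Gamma+1)\Big).$$

Take $\Gamma+1$ to be the smallest positive integer not below $[\Delta^2T/\{(\min\{S,K\}+D)L\}]^{1/3}$. ∎

### A.5 Proof of Theorem 3

Label the mediator values $(j,x)$, with $1\le j\le S/2$ and $x\in\{-1,1\}$. Draw independent uniform signs $\sigma_a(j)$. Action $a$ produces $(j,\sigma_a(j))$ for a uniformly chosen $j$.

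Split time into $\Gamma+1$ segments of length $K/8$, and draw an independent uniform action $a_i^*$ for each segment $i$. At the start of segment $i$, define a sign vector $\phi_i$ as follows. If the entry $\sigma_{a_i^*}(j)$ has not yet been observed, set $\phi_i(j)=\sigma_{a_i^*}(j)$. Otherwise draw a fresh sign. Throughout the segment, let $\ell_t(j,x)=\mathbb 1\{x\ne\phi_i(j)\}$. Then

$$\mu_t(a)=1/2-\langle\sigma_a,\phi_i\rangle/S.$$

The action $a_i^*$ is independent of the earlier segments. The expected number of its observed entries is thus at most $T/K$. For $t$ in segment $i$, it follows that $\mathbb E\mu_t(a_i^*)\le T/(KS)\le1/64$.

To bound the learner's loss, fix $i$. Let $\mathcal G$ be the event that $a_i^*$ differs from $a_1^*,\dots,a_{i-1}^*$ and is not played in segment $i$. Consider a null experiment in which $\phi_i$ is replaced by an independent uniform sign vector.

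If $a_i^*$ differs from its predecessors, its unobserved entries have affected nothing before segment $i$. In that case $\phi_i$ is uniform given the earlier segments, $a_i^*$ and all other rows of $\sigma$. The two experiments can therefore be coupled to have the same event $\mathcal G$ and, on $\mathcal G$, the same values $\mu_t(A_t)$ throughout the segment.

In the null experiment, $a_i^*$ is independent of its predecessors and of the play through segment $i$. Hence

$$\mathbb P(\mathcal G)\ge1-(\Gamma+K/8)/K\ge3/4.$$

In that experiment, the maximal inequality for sub-Gaussian variables also gives

$$\mathbb E\max_a|\langle\sigma_a,\phi_i\rangle|/S\le\sqrt{\log(2K)/S}\le1/16.$$

Losses are nonnegative, so $\mathbb E\mu_t(A_t)\ge3/8-1/16$ in the original experiment. The expected regret per round is at least $5/16-1/64>1/4$. By averaging, some fixed choice of $\sigma$ and $(a_i^*)$ has total expected regret at least $T/4$. ∎

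### A.6 Proof of Theorem 4

The regret is at most $HT$, so we may assume $(\Gamma+1)(XK+D)L<T$. Then $\alpha\le\eta\le1/4$. By induction, $0\le Z_t(x,a)\le H-h+1$ for $x$ in layer $h$.

Let $q_t(x,a)$ be the probability of visiting $(x,a)$ under $\pi_t$. It is a sum of products, each consisting of fixed transition probabilities and at most $H$ policy probabilities. By Lemma 1, it is $\gamma$-stable. Define

$$y_t(x,a)=\ell_t(x,a)+\sum_{x'}P(x'|x,a)V_t(x').$$

Since $V_t$ is predictable, $y_t(x,a)$ is the conditional mean of the update target, given the past and a visit to $(x,a)$. After division by $H$, Lemma 2 therefore applies to every pair $(x,a)$.

If $d(x,a)$ denotes the visiting probabilities of any policy, then $\sum_{x,a}d(x,a)=H$. Telescoping over the layers gives

$$\langle d,\ell_t\rangle-V_t(x_1)=\sum_{x,a}d(x,a)\{y_t(x,a)-V_t(x)\}.\tag{8}$$

We apply this identity first to the learner and then to the comparator.

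**Part 1.** Take $d=q_t$. By the definition of $V_t$, the right side of (8) equals $\langle q_t,y_t-Z_t\rangle$. Lemma 2(a) gives

$$\mathbb E\sum_t\{\langle q_t,\ell_t\rangle-V_t(x_1)\}\le HXK(1+6\eta HT).$$

**Part 2.** Let $d_t$ denote the visiting probabilities of the comparator in episode $t$. These are deterministic and change at most $\Gamma$ times. By (8),

$$V_t(x_1)-\langle d_t,\ell_t\rangle=\sum_{x,a}d_t(x,a)\{V_t(x)-Z_t(x,a)\}+\langle d_t,Z_t-y_t\rangle.$$

Apply Lemma 1 at each state, on each interval where $d_t$ is constant. The first term sums over $t$ to at most

$$H^2\{(\Gamma+1)L/\eta+\eta(3D+1)T\}.$$

At each switch, the coordinates of $d_t$ increase by at most $H$ in total. By Lemma 2(b), the expected sum of the second term is at most $H^2\Gamma(1+1/\gamma)\le H^2\Gamma/\eta$.

Adding the two parts, the expected regret is at most

$$2H^2(\Gamma+1)L/\eta+\eta H^2(6XK+3D+1)T+HXK.$$

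Since $XK\le T$, the last term is at most $H\sqrt{XKT}$. Substituting the value of $\eta$ completes the proof. ∎
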